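\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times,bm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{L\'{e}vy }

\title[Complexity of the dividend problem with phase-type claims]{Computing optimal dividend values to high precision with phase-type claims is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent Phase-type claims make the scale function of a risk process explicit, and have therefore been proposed as a way to solve de Finetti's dividend problem. We determine the worst-case complexity of the resulting control problem in the Cram\'er--Lundberg model. If the rates and weights are rational numbers written in binary and the number of phases is part of the input, then computing the optimal value to a polynomial number of bits is PSPACE-complete. Hardness holds for mixtures of Erlang distributions, with a positive safety loading and a discount rate bounded away from zero. We also construct models of size polynomial in $d$ in which every band strategy whose value is uniformly within $2^{-d^2}$ of the optimum has at least $2^d$ bands. Both lower bounds use phase rates with exponentially large ratios.
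\end{abstract}

\maketitle
\noindent {\small \textbf{Key words:} De Finetti's dividend problem; phase-type fitting; band strategies; Erlang mixtures; computational complexity}

\section{Introduction}

The dividend problem of \cite{deFinetti} asks how an insurer should distribute its surplus so as to maximize the expected discounted payments before ruin. In the Cram\'er--Lundberg model a \emph{band strategy} is optimal: the surplus axis splits into intervals on which the company alternately waits and pays \citep{Gerber,AzcueMuler,Schmidli}. For spectrally negative \lev processes, \cite{APP07} expressed the value of a single barrier through the scale function. One barrier suffices if the \lev density is completely monotone \citep{Loeffen} or, more generally, if its tail is log-convex \citep{LoeffenRenaud}.

To turn this theory into a method, \cite{EgamiYamazaki} proposed to fit a phase-type distribution to the claims. Such distributions are dense, and the corresponding scale functions are finite sums of exponentials multiplied by polynomials; see \cite{AngtuncioPeralta} for matrix formulas. With a hyperexponential fit, one then only has to minimize a convex function.

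For a general phase-type fit, it remains to find the bands. The algorithms of \cite{Schmidli}, \cite{APP15} and \cite{AlbrecherGarcia} construct them one after another, and the last of these papers finds an Erlang mixture with four bands. They come with no bound on the running time. Since the state is one-dimensional and the value function solves a linear differential equation with constant coefficients on each band, one might expect the fitted problem to be solvable in time polynomial in the size of the fit and in the number of digits required.

This paper shows that this is impossible unless ${\rm P}={\rm PSPACE}$. We work in the Cram\'er--Lundberg model, with rational data written in binary, and obtain three results. First, the value function can be computed to $n$ bits in space polynomial in $n$ and the size of the data. Second, this task is PSPACE-hard, already for Erlang mixtures. The lower bound applies to every algorithm, including those that never list the bands. Third, there are models of size polynomial in $d$ that require $2^d$ bands. This last result needs no assumption from complexity theory.

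The lower bounds rest on the following observation. At the lower end of a waiting interval the derivative of the value function jumps. In the optimality equation this jump is convolved with the claim density, so it reproduces the local shape of that density at a higher surplus level. A suitable shape forces two smaller groups of bands to appear there. Each group has jumps of its own, and these act in the same way on a component of the claim distribution at a smaller scale. Thus $d$ components generate a binary tree of bands of depth $d$. A small displacement of a jump passes a number down the tree. Averaging over claims, and the choice between paying and waiting, pass means and maxima back up. To realize this with few phases, we prove that a class of smooth densities can be fitted by Erlang mixtures with nonnegative weights and exponentially small error.

Our hard instances have phase rates with exponentially large ratios, and the differences in value that encode the answer are exponentially small. The results do not exclude algorithms whose running time is polynomial in the reciprocal of the error. Nor do they apply to a fixed number of phases or to hyperexponential claims.

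We know of no earlier complexity classification of de Finetti's problem. Explicitly given finite Markov decision processes are solvable in polynomial time \citep{PapadimitriouTsitsiklis}. The use of maxima and means in place of quantifiers goes back to \cite{Papadimitriou}, and quantified subset sums were applied to Markov decision processes by \cite{HaaseKiefer}. \cite{Kawamura} proved that Lipschitz differential equations can have PSPACE-hard solutions. There the right-hand side is an arbitrary polynomial-time computable Lipschitz function, whereas here the only data are two numbers and a matrix-exponential density.

Section \ref{sec_problem} formulates the problem and states the theorems. Section \ref{sec_fit} gives the fitting result, and Section \ref{sec_construction} constructs the hard instances. The proofs are collected in the appendix.

\section{Dividend problem with phase-type claims}\label{sec_problem}

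Let $X_t=x+ct-Y_t$, where $c>0$ and $Y$ is a compound Poisson process with positive jumps and \lev density $f$. The claim rate is $\lambda:=|f|$, where $|\cdot|$ denotes the total mass of a density or a measure. A \emph{strategy} $\pi$ is a nondecreasing, left-continuous, adapted process $\Lambda^\pi$ with $\Lambda_0^\pi=0$, whose jumps do not exceed the current surplus $X-\Lambda^\pi$. Let $\sigma^\pi$ be the first time that this surplus is negative. For a discount rate $q>0$, put
\[
v_\pi(x):=\E^x\Big[\int_0^{\sigma^\pi}e^{-qt}\,\diff\Lambda^\pi_t\Big],\qquad v(x):=\sup_\pi v_\pi(x).
\]
By a change of the time unit we take $c=1$. We write $\kappa:=q+\lambda$, and extend functions on $[0,\infty)$ by zero when we convolve them. It is known that $v$ is locally Lipschitz on $[0,\infty)$ and that
\begin{equation}\label{known}
x\le v(x)\le x+1/q,\qquad 1\le v'\le \kappa v-f*v\quad\text{a.e.};
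\end{equation}
see \cite{AzcueMuler} and Section 2.4 of \cite{Schmidli}.

\subsection{Band strategies}
A \emph{band strategy with $m$ bands} is given by levels
\[
0=a_1\le b_1<a_2<b_2<\dots<a_m<b_m<a_{m+1}=\infty.
\]
It pays nothing on $[a_i,b_i)$, pays the incoming premium at $b_i$, and reduces any surplus in $(b_i,a_{i+1})$ to $b_i$ at once. We use the following verification lemma, which allows an error.

\begin{lemma}\label{lem_verify}
Let $u\ge0$ be bounded and measurable, let $V(0)\ge0$, and put
\begin{equation}\label{def_R}
V(x):=V(0)+x+\int_0^xu(y)\,\diff y,\qquad R:=\kappa V-f*V-1.
\end{equation}
Let $\gamma\ge 0$.
\begin{enumerate}
\item If $u-R\le\gamma$ a.e.\ on $[0,\infty)$, then $v\le V+\gamma/q$.
\item Suppose that, for some band strategy, $u$ vanishes outside the intervals $[a_i,b_i)$, that $|R-u|\le\gamma$ on every $[a_i,b_i]$, and that $R\ge-\gamma$ on $[0,\infty)$. Then $|v-V|\le\gamma/q$.
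\end{enumerate}
\end{lemma}

In terms of the kernel $K(x):=q+\int_x^\infty f$, $x\ge 0$, we have
\begin{equation}\label{R_kernel}
R(x)=\Big[V(0)K(x)+\int_0^xK-1\Big]+(K*u)(x).
\end{equation}

\subsection{Complexity of the value function}
In a \emph{phase-type model}, $f(x)=\lambda\bm\alpha e^{\bm Tx}\bm t$, where $\bm\alpha$ is a probability vector, $\bm T$ is a phase-type generator and $\bm t=-\bm T\bm 1$. We assume that $q,\lambda,\bm\alpha,\bm T$ are rational. The \emph{size} of the model is the total binary length of these data, with every entry of $\bm T$ written out. In particular, the size is at least the number of phases.

\begin{theorem}\label{thm_upper}
Given a phase-type model, a rational $x\ge0$ and an integer $n\ge1$, one can compute $v(x)$ with error at most $2^{-n}$ in space polynomial in $n$, the size of the model and the binary length of $x$.
\end{theorem}

The corresponding decision problem, which we call \textsc{Dividend Value}, is a promise problem. Its input is a phase-type model and rational numbers $x\ge0$ and $v_-<v_+$, written in binary, such that either $v(x)\le v_-$ or $v(x)\ge v_+$. The task is to decide which inequality holds. It is solvable in polynomial space by Theorem \ref{thm_upper}.

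\begin{theorem}\label{thm_hard}
\textsc{Dividend Value} is PSPACE-complete under polynomial-time many-one reductions. It remains so when the claim distribution is a mixture of Erlang distributions, $x=c=1$, $q\in[4/5,1]$ and $\E Y_1\le1/4$.
\end{theorem}

\begin{theorem}\label{thm_bands}
For every sufficiently large $d$ there is a model of size polynomial in $d$, with $c$, $q$ and the claims restricted as in Theorem \ref{thm_hard}, in which every band strategy $\pi$ with $\sup_{0\le x\le1}(v(x)-v_\pi(x))\le2^{-d^2}$ has at least $2^d$ bands.
\end{theorem}

\section{Phase-type fitting with exponentially small error}\label{sec_fit}

Let $\pi_j(x):=e^{-x}x^j/j!$, so that $\eta\pi_j(\eta x)$ is the Erlang density with $j+1$ phases and rate $\eta$. The classical approximation $\sum_jg(j/\eta)\pi_j(\eta x)$ of a smooth density $g$ has an error of order $1/\eta$, which is too large for our purpose. We correct its weights by derivatives of $g$. Condition (2) below keeps the corrected weights essentially nonnegative, even where $g$ tends to zero.

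\begin{lemma}\label{lem_fit}
Let $B,n\ge10$ be integers, and let $g\ge0$ be a smooth function on $\R$ supported in $[0,1]$. Suppose that
\begin{enumerate}
\item $\|g^{(r)}\|_\infty\le B^{r+1}(r!)^2$ for every $r\ge0$;
\item every $x$ is an endpoint of an interval of length $1/B$ on which $g\le Bg(x)$.
\end{enumerate}
Put $\Omega:=(Bn)^{10}$ and $\eta:=\Omega^3$, and define
\[
(1+z/\eta)^je^{-jz/\eta}=:\sum_{r\ge0}e_{j,r}z^r,\qquad c_j:=\sum_{r<n}e_{j,r}\,g^{(r)}(j/\eta).
\]
Then, for an absolute constant $C$,
\[
\int_0^\infty\Big|g(x)-\sum_{j=0}^{\eta}c_j^+\pi_j(\eta x)\Big|\,\diff x\le CB\Omega\,2^{-n}.
\]
\end{lemma}

We call a function \emph{Gevrey} if it satisfies (1) for some $B$. Our cutoff functions are built from
\[
S(x):=\big(1+e^{1/x-1/(1-x)}\big)^{-1},\quad 0<x<1,
\]
extended by $0$ to the left and by $1$ to the right. This standard function is Gevrey and satisfies $S(x)+S(1-x)=1$. Its derivative is positive on $(0,1)$ and increasing near $0$.

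\section{Dividend problems that evaluate a quantified formula}\label{sec_construction}

We first construct a smooth \lev density $f=f_0+f_1+\dots+f_D$ whose components live on different scales. We then fit each component by Lemma \ref{lem_fit}.

\subsection{A recursion with maxima and means}
An instance of \emph{quantified subset sum} consists of positive integers $w_1,\dots,w_d,t$ in binary and quantifiers $\mathsf Q_k\in\{\exists,\forall\}$. The question is whether
\begin{equation}\label{qss}
\mathsf Q_1\xi_1\in\{0,1\}\ \cdots\ \mathsf Q_d\xi_d\in\{0,1\}:\quad \sum_{k=1}^dw_k\xi_k=t.
\end{equation}
This problem is PSPACE-complete \citep{Travers}. Hardness follows by applying the usual reduction from 3-SAT to subset sum to a quantified Boolean formula, with the items for negated variables and the slack items quantified existentially at the end.

Fix an integer $L\ge d$ with $t\le2^L$ and $\sum_{k\le d} w_k\le2^L$, larger than a suitable absolute constant. Put $D:=d+L+1$ and append the weights
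\[
(w_{d+1},\dots,w_D):=(2^L+1,\,1,\,2,\,4,\dots,2^{L-1}).
\]
Let ${\rm op}_k$ be the maximum of two numbers if $k\le d$ and $\mathsf Q_k=\exists$, and their arithmetic mean otherwise. Let $e_k(s):=-2^{-L-2}(2w_ks+w_k^2)$ for $k\le d$, and $e_k:=0$ for $k>d$. Define
\begin{equation}\label{recursion}
\varphi_{D+1}(s):=(-s)^+,\qquad \varphi_k(s):={\rm op}_k\big(\varphi_{k+1}(s),\ \varphi_{k+1}(s+w_k)+e_k(s)\big).
\end{equation}
We evaluate this at $s_1:=-2^L-t$. From now on, the argument $s$ at level $k$ ranges over the numbers $s_1+\sum_{j<k}w_j\xi_j$. Thus $s$ and $\varphi_k(s)$ are of size $2^{O(L)}$.

\begin{lemma}\label{lem_recursion}
We have $2^{L+2}\varphi_1(s_1)=s_1^2+2^L-\vartheta$, where $\vartheta=0$ if \eqref{qss} is true and $\vartheta\ge2^{-d}$ if it is false.
\end{lemma}

\subsection{Scales and gates}
Put
\begin{equation}\label{parameters}
N:=L^4,\qquad h:=2^{-L^3},\qquad \eps:=N^{-4},\qquad \kappa_k:=N^k,\qquad \ell_k:=N^{-k-1}.
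\end{equation}
Asymptotic notation refers to $L\to\infty$ and is uniform in the instance and in $k,s,x$. A quantity is \emph{negligible} if its absolute value is at most $h^{2-o(1)}$. We write $a\approx b$ if $a-b$ is negligible, and $a\gtrsim b$ if $(b-a)^+$ is negligible. Our basic errors are $h^2$ and $2^{-N/C}$, with $C$ an absolute constant. They stay negligible after multiplication by $N^{O(L^2)}$. This allows a factor $N^{O(L)}$ in each of the $O(L)$ steps of the induction below.

For $1\le k\le D$, the component $f_k$ will be bounded and will satisfy
\begin{equation}\label{fk_properties}
f_k\ge0,\qquad {\rm supp}\,f_k\subset[66\ell_k,224\ell_k],\qquad |f_k|=\kappa_k-\kappa_{k-1}.
\end{equation}
Suppose that $f_{>k}:=f_{k+1}+\dots+f_D$ has been constructed, where $0\le k\le D$. Let $\zeta_k$ be the positive root of $\zeta=\kappa_k+\int(1-e^{-\zeta x})f_{>k}(x)\diff x$. For $x\ge0$ define
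\[
K_k(x):=\kappa_k+\int_x^\infty f_{>k},\qquad \nu_k(x):=\int_x^\infty e^{-\zeta_k(y-x)}f_{>k}(y)\,\diff y,\qquad \Upsilon_k:=\sum_{j\ge0}\nu_k^{*j}.
\]
Thus $K_k$ is the kernel in \eqref{R_kernel} for the claims $f_{>k}$ and the discount rate $\kappa_k$. By \eqref{fk_properties}, $|\nu_k|\le224D/N=o(1)$, and $|\Upsilon_k|=\zeta_k/\kappa_k=1+o(1)$. Taking Laplace transforms gives the Wiener--Hopf factorization
\begin{equation}\label{wiener_hopf}
\delta_0-K_k=(\delta_0-\zeta_k1_{[0,\infty)})*(\delta_0-\nu_k),
\end{equation}
where $\delta_0$ is the unit mass at zero. Because $\nu_k$ is supported in $[0,224\ell_{k+1}]$,
\begin{equation}\label{renewal_tail}
\Upsilon_k([x,\infty))\le2\cdot2^{-x/(224\ell_{k+1})},\qquad x>0.
\end{equation}

The next definition is modeled on \eqref{R_kernel} and Lemma \ref{lem_verify}(2).

\begin{definition}
A bounded function $u\ge0$ \emph{solves} $(P,K_k)$ if it vanishes outside finitely many intervals $[a_i,b_i)$ with disjoint closures, and the \emph{residual} $R:=P+K_k*u$ satisfies $R\approx u$ on every $[a_i,b_i]$ and $R\gtrsim0$ on $\R$. We call $P$ the \emph{forcing} and $\int u$ the \emph{mass}.
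\end{definition}

Our building block has at most one band. Let $\ell=\ell_k$, or let $k=D$ and $\ell=\ell_{D+1}$. Put
\[
\chi(x):=1-S(4x/\ell-1),\qquad \Gamma(x):=\chi(x)+\zeta_k\int_x^\infty\chi .
\]
For $y\le\ell$, the \emph{gate with input $y$} is the following function $u$. If $y\le0$, then $u=0$. Otherwise choose $a\in[-\ell,\ell/2)$ with $|\Upsilon_k|\int_a^\infty\chi=y$, and put
\begin{equation}\label{gate}
\tilde u:=\chi1_{[a,\infty)},\qquad u:=(\Upsilon_k*\tilde u)1_{[a,\ell)}.
\end{equation}

\begin{lemma}\label{lem_gate}
The gate with input $y$ solves $(\Gamma-\kappa_ky,K_k)$, and its mass is $\approx y^+$.
\end{lemma}

Let $M:=|\Upsilon_k|\int_0^\infty\chi=(3/8+o(1))\ell$. For $|a|\le\ell/4$, the gate with input $M-|\Upsilon_k|a$ starts at $a$.

\subsection{The recursive construction}
Let $I_k:=[-2\ell_k,340\ell_k]$, $\mu:=(1-1/N)/6$ and $\omega_k:=(2\mu\eps)^{D+1-k}h$. Alongside the components $f_k$ we construct functions $T_k$ and $\Xi_k$ supported in $I_k$. Given $T=T_{k+1}$ and $\Xi=\Xi_{k+1}$, write $\ell=\ell_k$ and define
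\begin{align}
\beta_p(x)&:=S(4-|x/\ell-p|)/(7\ell),\notag\\
\Psi_k(x)&:=(T-\Xi)(x-80\ell)+\Xi(x-70\ell)+(T-\Xi)(x-120\ell)+\Xi(x-110\ell-hw_k),\notag\\
f_k&:=\mu\kappa_k\sum_{p\in\mathcal P_k}\beta_p-\eps(\delta_0-\nu_k)*\Psi_k''.\label{def_fk}
\end{align}
Here $\beta_p$ is a probability density that is constant within distance $3\ell$ of $p\ell$. The list $\mathcal P_k$ is $(70,80,110,120,180,180)$ if ${\rm op}_k$ is the maximum, and $(70,80,110,120,180,220)$ if it is the mean.

\begin{proposition}\label{prop_tree}
There are functions $T_k,\Xi_k$ supported in $I_k$ and numbers $m_k=O(\ell_k)$, $1\le k\le D+1$, all independent of $s$, such that \eqref{def_fk} satisfies \eqref{fk_properties} and the following hold.
\begin{enumerate}
\item The functions $T_k(\ell_k\,\cdot)$ and $\Xi_k(\ell_k\,\cdot)$ are linear combinations, with $O(1)$ coefficients, of a fixed finite set of Gevrey functions.
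\item For every $s$ at level $k$, the problem $(3+T_k-hs\,\Xi_k',\,K_{k-1})$ has a solution $u_{k,s}$ supported in $I_k$ with
\[
\int u_{k,s}\approx m_k+\omega_k\varphi_k(s).
\]
\end{enumerate}
\end{proposition}

By (1), the forcing at level $k$ is smooth on the scale $\ell_k$, although its solution has bands on all finer scales. This is why each $f_k$ can be fitted with polynomially many phases.

\subsection{The first band and the fitted model}
The component $f_0$ has two tasks. It ends the band that starts at zero surplus, and it supplies the forcing for $u_{1,s_1}$. Write $\zeta=\zeta_0$, and let
\[
\chi_1(x):=1-S(100x-10),\qquad\chi_2(x):=1-S(100x-14).
\]
Define $\tilde V$ and $\Theta$ on $[0,\infty)$, and $P_0$ on $\R$, by
\begin{gather*}
\tilde V(0):=1,\qquad \tilde V':=\zeta^{-1}+\chi_1\cdot(\zeta e^{\zeta x}-\zeta^{-1}),\qquad \Theta:=\zeta\tilde V-\tilde V',\\
P_0(0.13+x):=S(2-400|x|)\,\big(3+T_1(x)-hs_1\Xi_1'(x)\big).
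\end{gather*}
Finally, put
\begin{equation}\label{def_f0}
G:=(\delta_0-\nu_0)*\big[(\Theta-\eps P_0)'-\zeta(\Theta-\eps P_0)\big],\qquad f_0:=\chi_2G,\qquad q:=1-|f_0|.
\end{equation}
Let $V^0:=\Upsilon_0*\tilde V$. Our candidate $V$ is given by \eqref{def_R} with $V(0)=1$ and
\begin{equation}\label{candidate}
u:=\big((V^0)'-1\big)^+1_{[0,0.12)}+\eps u_{1,s_1}(\cdot-0.13).
\end{equation}

\begin{proposition}\label{prop_top}
We have $f_0\ge0$ and $|f_0|<0.17$. For $f=f_0+\dots+f_D$ and this $q$, the function $V$ satisfies the conditions of Lemma \ref{lem_verify}(2) with negligible $\gamma$. Moreover,
\begin{equation}\label{readout}
V(1)\approx V^0(1)+\eps m_1+\eps\omega_1\varphi_1(s_1).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop_fitted}
In time polynomial in $L$ one can compute $V^0(1)+\eps m_1$ with negligible error, and a phase-type model, with $c$, $q$ and the claims restricted as in Theorem \ref{thm_hard}, in which the same $V$ satisfies the conditions of Lemma \ref{lem_verify}(2) with negligible $\gamma$. On $[0,1]$, the residuals of $V$ in the two models differ negligibly.
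\end{proposition}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem_verify}}
The generator of $X$ minus $q$, applied to $V$, equals $V'-\kappa V+f*V=u-R$ a.e.\ on $[0,\infty)$. Let $V_\tau(x):=\int V(x+y)\rho_\tau(y)\diff y$, where $\rho_\tau$ is a smooth probability density supported in $(0,\tau)$. Then $V_\tau$ is smooth and nonnegative on $\R$. On $[0,\infty)$ it satisfies $V_\tau'\ge1$ and $V_\tau'-\kappa V_\tau+f*V_\tau\le\gamma$. It\^o's formula for $e^{-qt}V_\tau(X_t-\Lambda_t^\pi)$, stopped at ruin, gives $v_\pi\le V_\tau+\gamma/q$ for every $\pi$. Letting $\tau\downarrow0$ proves (1).

The conditions of (2) imply those of (1). Under the given band strategy $\pi$, the surplus lies in $\bigcup_i[a_i,b_i]$ at almost every time before ruin. Since $V$ has slope one where lump sums are paid and $u(b_i)=0$, Dynkin's formula gives
\[
V(x)=v_\pi(x)+\E^x\int_0^{\sigma^\pi}e^{-qt}(R-u)(X_t-\Lambda^\pi_t)\,\diff t\le v(x)+\gamma/q.
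\]

\subsection{Proof of Theorem \ref{thm_upper}}
In this proof $C$ denotes explicit bounds of polynomial binary length. Let $\bar x:=x+1/q$, and take a rational mesh $\tau$ that divides $x$ and $\bar x$ and makes $\bm I+\tau\bm T$ substochastic. Call $V$ a \emph{candidate} if it is linear between grid points, has slope one beyond $\bar x$, and the grid values of $V(z)-z$ are multiples of $\tau^2$ in $[0,1/q]$ with increments in $[0,C\tau]$.

Round the grid values of $v(z)-z$ down to multiples of $\tau^2$. By \eqref{known}, both $v$ and $f*v$ are $C$-Lipschitz on $[0,\bar x]$. Hence we obtain a candidate with $V(x)\le v(x)$ and
\begin{equation}\label{test}
V'\le\kappa V-f*V+C\tau\quad\text{a.e.\ on }[0,\bar x].
\end{equation}
Conversely, every candidate satisfies $\kappa V-f*V\ge qV\ge1$ beyond $\bar x$. Therefore \eqref{test} implies $v(x)\le V(x)+C\tau$, by Lemma \ref{lem_verify}(1).

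Now $f*V=\lambda\bm\alpha\bm y$, where $\bm y'=\bm T\bm y+\bm tV$ and $\bm y(0)=0$. Euler's scheme for $\bm y$, rounded to multiples of $\tau^2$, has local error at most $C\tau^2$. Because $\bm I+\tau\bm T$ does not increase the maximum norm, its global error is at most $C\tau$. A nondeterministic machine can thus guess the grid values of $V$ one at a time, update $\bm y$, and test \eqref{test} on each cell with tolerance $C\tau$. It stores only the current position, two values of $V$ and the vector $\bm y$.

Given $r$, let the machine accept if all tests succeed and $V(x)\le r$. It has an accepting run if $v(x)\le r$, and none if $v(x)>r+C\tau$. By the theorem of \cite{Savitch}, the existence of an accepting run can be decided in polynomial space. Take $\tau$ of polynomial length with $C\tau\le2^{-n-1}$, and bisect in $r$.

\subsection{Proof of Lemma \ref{lem_fit}}
Let $j\le2\eta$. For $|z|\le2\Omega$, the logarithm of $(1+z/\eta)^je^{-jz/\eta}$ has modulus at most $j|z/\eta|^2\le8/\Omega$. Cauchy's estimate gives $|e_{j,r}|\le2(2\Omega)^{-r}$, and $e_{j,0}=1$. Consequently the sum $\sum_{r<n}e_{j,r}(i\omega)^r$ is within $4\cdot2^{-n}$ of the full series if $|\omega|\le\Omega$, and has modulus at most $4|\omega/\Omega|^n$ otherwise.

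Write $g(x)=\int\hat g(\omega)e^{i\omega x}\diff\omega$. Then $|\hat g|\le B$, and condition (1) with $r=n+2$ gives
\[
\int_{|\omega|>\Omega}|\hat g(\omega)|\,|\omega/\Omega|^n\diff\omega\le2B^{n+3}((n+2)!)^2\,\Omega^{-n-1}\le2^{-n}.
\]
It follows that
\[
c_j=\int_{-\Omega}^{\Omega}\hat g(\omega)(1+i\omega/\eta)^j\diff\omega+O(B\Omega2^{-n}),\qquad j\le2\eta.
\]
We now use the identity $\sum_{j\ge0}(1+i\omega/\eta)^j\pi_j(\eta x)=e^{i\omega x}$. For $x\le3/2$ and $|\omega|\le\Omega$, the terms with $j>2\eta$ contribute $O(e^{-\eta/C})$, by the Poisson tail bound and $|1+i\omega/\eta|\le1+1/\eta$. Also $c_j=0$ for $j>\eta$. Hence
\[
\sum_{j\le\eta}c_j\pi_j(\eta x)=g(x)+O(B\Omega2^{-n}),\qquad 0\le x\le3/2.
\]
Since $c_j=O(B\Omega)$, the Poisson tail bound also shows that the $L^1$ norm of this sum on $[3/2,\infty)$ is $O(B\Omega e^{-\eta/C})$.

It remains to bound the negative parts of the weights. Let $x=j/\eta$, and take the interval of condition (2), shortened to length $1/(4Bn)$. On it, $g$ differs from its Taylor polynomial of degree $n-1$ at $x$ by at most $B4^{-n}$. This polynomial is therefore bounded there by $B(g(x)+4^{-n})$. Markov's inequality for derivatives of polynomials yields
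\[
|g^{(r)}(x)|\le(8Bn^3)^rB\,(g(x)+4^{-n}),\qquad r<n.
\]
With the bound on $e_{j,r}$, this gives $|c_j-g(x)|\le g(x)+4^{-n}$, so that $c_j\ge-4^{-n}$. Replacing every $c_j$ by $c_j^+$ changes the sum by at most $2\cdot4^{-n}$ in $L^1$.

\subsection{Proof of Lemmas \ref{lem_recursion} and \ref{lem_gate}}
The subset sums of the appended weights are the integers $0,\dots,2^{L+1}$ other than $2^L$, each occurring once. For an integer $s\in[-2^{L+1},0]$ we therefore have
\[
2^{L+2}\varphi_{d+1}(s)=s(s-1)-2(-s-2^L)^+=s^2+2^L-|s+2^L|.
\]
Every $s=s_1+\sum_{k\le d}w_k\xi_k$ lies in this range, and $|s+2^L|=|\sum_{k\le d} w_k\xi_k-t|$. The term $e_k$ in \eqref{recursion} replaces $(s+w_k)^2$ by $s^2$. Hence $\vartheta$ is obtained from $|\sum w_k\xi_k-t|$ by taking the minimum over each existential variable and the mean over each universal one, from the inside out. This proves Lemma \ref{lem_recursion}.

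Lemma \ref{lem_gate} is clear if $y\le0$. Let $y>0$. By \eqref{renewal_tail}, the supremum and the integral of $\Upsilon_k*\tilde u$ over $[\ell,\infty)$ are negligible. For $k=D$ they vanish, because $\Upsilon_D=\delta_0$. Thus the mass is $\approx y$, and \eqref{wiener_hopf} gives $u-K_k*u\approx\tilde u-\zeta_k\int_{-\infty}^x\tilde u$. As $\kappa_ky=\zeta_k\int_a^\infty\chi$, we obtain
\begin{equation}\label{gate_residual}
R(x)-u(x)\approx\Big(\chi(x)+\zeta_k\int_x^a\chi\Big)1_{\{x<a\}},
\end{equation}
which proves the lemma.

\subsection{Proof of Proposition \ref{prop_tree}}
We use downward induction on $k$. Write $\ell=\ell_k$ and $\theta(x):=S(2-|x|/\ell)$.

At each level we shall first obtain a forcing $3+T_k-hs\,\Pi$, where $T_k$, $\Pi$ and the solution are supported in $[-2\ell,312\ell]$ and $\Pi=O(\kappa_k)$. We then define $\Xi_k$ as the compactly supported primitive of $\Pi-(\int\Pi)\beta_{330}$. This changes the forcing by $o(1)$, and only on a set where the solution vanishes and the residual is at least $3$. So it does not affect the conclusion.

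For $k=D+1$, take the gate for $K_D$ with input $-hs$. Its mass is $h\varphi_{D+1}(s)$. It is a solution for the forcing $3+\theta\cdot(\Gamma+\kappa_Dhs-3)$, because $\theta=1$ on $[-\ell,\ell]$ and $\Gamma+\kappa_Dhs\le3$ on $[-2\ell,2\ell]$. This proves the claim with $m_{D+1}=0$.

Now let $k\le D$, and assume the claim at level $k+1$.

\emph{Step 1: the density.} The last term of \eqref{def_fk} has integral zero. It is supported within distance $O(\ell/N)$ of the points $70\ell,80\ell,110\ell,120\ell$, and by (1) it is of size $O(\eps\ell_{k+1}^{-2})=O(N^{-2}\ell^{-2})$. Near these points the first term equals $\mu\kappa_k/(7\ell)=\mu/(7N\ell^2)$. Since $6\mu\kappa_k=\kappa_k-\kappa_{k-1}$, this proves \eqref{fk_properties}.

\emph{Step 2: the solution.} Put
\[
z_0:=\eps\omega_{k+1}\varphi_{k+1}(s),\qquad z_1:=\eps\omega_{k+1}\varphi_{k+1}(s+w_k),\qquad e:=\eps\omega_{k+1}e_k(s).
\]
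These numbers are $o(\ell)$, and $e$ is affine in $s$ with slope at most $h$ in absolute value. Let $u=u_{k,s}$ be the sum of the following eight pieces $u_i$, each translated by $x_i$. All gates are taken for the kernel $K_k$.
\[
\begin{array}{c|c|l}
i&x_i/\ell&\text{piece}\\\hline
1&0&\text{gate with input }y_1=M\\
2&10&\text{gate with input }y_2=M-|\Upsilon_k|hs\\
3&80&\eps u_{k+1,s},\text{ of mass }\approx\eps m_{k+1}+z_0\\
4&100&\text{gate with input }y_4=M+|\Upsilon_k|hs-z_0\\
5&120&\eps u_{k+1,s+w_k},\text{ of mass }\approx\eps m_{k+1}+z_1\\
6&140&\text{gate with input }y_6=M-z_1\\
7&270&\text{gate with input }y_7\\
8&310&\text{gate with input }y_8
\end{array}
\]
The last two inputs are
\[
(y_7,y_8):=\begin{cases}\big(M+2\mu z_0,\ 2\mu(z_1+e-z_0)\big)&\text{if ${\rm op}_k$ is the maximum},\\ \big(M+\mu z_0,\ M+\mu(z_1+e)\big)&\text{if ${\rm op}_k$ is the mean}.\end{cases}
\]
Piece $i$ is supported within distance $\ell$ of $x_i$. The first gate starts at $0$ and the second at $10\ell+hs$. By Lemma \ref{lem_gate},
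\[
\int u\approx m_k+2\mu\,{\rm op}_k(z_0,z_1+e)=m_k+\omega_k\varphi_k(s),
\]
where $m_k:=5M+2\eps m_{k+1}$ for the maximum and $m_k:=6M+2\eps m_{k+1}$ for the mean.

\emph{Step 3: interaction between the pieces.} Let $U(x):=\int_{-\infty}^xu$, and let $U_i$ be the total mass of the first $i$ pieces. Call $[x_i-2\ell,x_i+2\ell]$ the $i$th \emph{window}. We have $K_{k-1}(x)=K_k(x)-\int_0^xf_k$, and $K_k=\kappa_k$ on $[\ell,\infty)$. Hence, in the $i$th window,
\begin{equation}\label{window}
K_{k-1}*u=K_k*u_i+\kappa_kU_{i-1}-\mu\kappa_k\sum_{p\in\mathcal P_k}\beta_p*U+E,\qquad E:=\eps\,\Psi_k''*(\delta_0-\nu_k)*U.
\end{equation}
There, the part of $f_k$ near $p\ell$ involves $U$ only within distance $6\ell$ of $x_i-p\ell$. For $i=1,2$ the function $U$ vanishes on all these sets. For the other windows, the values of $x_i/\ell-p$ are as follows.
\[
\begin{array}{c|rrrrrr}
&p=70&80&110&120&180&220\\\hline
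i=3&\mathbf{10}&\mathbf{0}&-30&-40&-100&-140\\
i=4&30&20&-10&-20&-80&-120\\
i=5&50&40&\mathbf{10}&\mathbf{0}&-60&-100\\
i=6&70&60&30&20&-40&-80\\
i=7&200&190&160&150&90&50\\
i=8&240&230&200&190&130&90
\end{array}
\]
An entry that is not bold is at distance at least $10$ from every $x_j/\ell$. For such an entry $U$ is constant on the relevant set. Then $\beta_p*U$ equals this constant, and the corresponding term of $\Psi_k$, if there is one, contributes nothing to $E$. In particular, $E=0$ in the windows of the gates.

A bold entry involves the gate $u_j$ with $j=1$ or $j=2$. Because $\beta_p$ is symmetric and has a flat top,
\begin{equation}\label{affine}
(\beta_p*U)(x)=U_{j-1}+\int u_j(z)\Big(\frac12+\frac{x-p\ell-z}{7\ell}\Big)\diff z.
\end{equation}
This is affine in $x$. By \eqref{gate}, its coefficients are affine in $hs$ up to a negligible error, which includes a term of order $h^2s^2$ from the first moment of $u_2$.

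To compute $E$, consider a gate that starts at $a$ with $|a|<\ell/4$. Its convolution with $\delta_0-\nu_k$ is $\approx\tilde u$, and $\tilde u'=\delta_a+\chi'$. Therefore, for $|x|\le2\ell$,
\begin{align*}
E(x_3+x)&\approx\eps\big[(T-\Xi)(x)+\Xi(x-hs)+(T*\chi')(x)\big]\\
&\approx\eps\big[T(x)-hs\,\Xi'(x)+(T*\chi')(x)\big].
\end{align*}
The same formula holds at $x_5$ with $s+w_k$ in place of $s$. Thus $3\eps+E$ is the forcing required by pieces $3$ and $5$, apart from the term $\eps T*\chi'$. That term is $O(\eps/N)$, and it vanishes on $I_{k+1}$ because $\chi'$ is supported in $[\ell/4,\ell/2]$. Outside $x_i+I_{k+1}$, the residual of piece $i\in\{3,5\}$ is at least $3\eps$. So the extra term does no harm.

\emph{Step 4: the forcing.} In the $i$th window define
\begin{equation}\label{local_forcing}
P^i_s(x):=Q_i(x-x_i)-\kappa_k\Big[y_i+U_{i-1}-\mu\sum_{p\in\mathcal P_k}(\beta_p*U)(x)\Big],
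\end{equation}
where $Q_i:=\Gamma$ for a gate, while $Q_i:=3\eps$ and $y_i:=0$ for $i=3,5$. By Step 3, Lemma \ref{lem_gate} and the induction hypothesis, $P^i_s+K_{k-1}*u$ satisfies the conditions on a residual throughout the window.

We claim that the bracket in \eqref{local_forcing} is affine in $s$, up to a negligible error. The only quantities that are not affine are $z_0$ and $z_1$. Between the pieces, and before piece $7$, they occur in $U$ only as the term $z_0$ between $80\ell$ and $100\ell$ and the term $z_1$ between $120\ell$ and $140\ell$. For $i\le6$, neither $y_i+U_{i-1}$ nor any entry of the table involves them. For $i=7,8$, the entries $90$ and $130$ show that their contribution to $\mu\sum_p\beta_p*U$ is
\[
\begin{array}{c|cc}
&i=7&i=8\\\hline
\text{maximum}&2\mu z_0&2\mu z_1\\
\text{mean}&\mu z_0&\mu(z_0+z_1)
\end{array}
\]
In each case this equals their contribution to $y_i+U_{i-1}$. The claim follows.

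Hence $P_s^i\approx Q_i(\cdot-x_i)+A_i+hsB_i$, where $A_i$ and $B_i$ are affine functions of $x$ that do not depend on $s$. On the window, $A_i=O(\kappa_k\ell)=O(1/N)$ and $B_i=O(\kappa_k)$. In particular $P_s^i\le3$. Put
\[
T_k:=\sum_{i=1}^8\theta(\cdot-x_i)\big(Q_i(\cdot-x_i)+A_i-3\big),\qquad \Pi:=-\sum_{i=1}^8\theta(\cdot-x_i)B_i.
\]
The forcing $3+T_k-hs\,\Pi$ is $\approx P_s^i$ within distance $\ell$ of $x_i$, and is $\gtrsim P^i_s$ in the rest of the window. Outside the windows it equals $3$, and there $u=0$ and $K_{k-1}*u\ge0$. This proves (2). Property (1) is visible in the formulas for $T_k$ and $\Pi$. Its constants do not grow with the number of levels, because they depend only on the bounds $|\Upsilon_k|\le2$ and $\int u=O(\ell)$.

\subsection{Proof of Proposition \ref{prop_top}}
Let $H:=(1-\chi_1)(\zeta e^{\zeta x}-\zeta^{-1})$. Then $\tilde V=e^{\zeta x}-\int_0^xH$ and $\Theta=H-\zeta\int_0^xH$, so that
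\[
g:=\Theta'-\zeta\Theta=-\chi_1'\cdot(\zeta e^{\zeta x}-\zeta^{-1})+(1-\chi_1)(2-\zeta^2e^{\zeta x})+\zeta^2\int_0^xH.
\]
Recall that $\zeta=1+o(1)$. On $[0,0.2]$ the function $g$ lies between two positive constant multiples of $1-\chi_1-\chi_1'$. By the properties of $S$, it follows that $g(y)\le Cg(x)$ for $y\le x\le0.2$. As $|\nu_0|=o(1)$, we get
\begin{equation}\label{g_comparison}
g/2\le(\delta_0-\nu_0)*g\le g\quad\text{on }[0,0.2].
\end{equation}
The contribution of $P_0$ to $G$ is $O(\eps/\ell_1)=o(1)$, and is supported in $[0.12,0.14]$, where $g\ge1/2$. Thus $G\ge0$ on $[0,0.2]$, and $f_0\ge0$ is supported in $[0.1,0.15]$. Since $g\ge0$ implies $\Theta\ge0$ on $[0,0.2]$,
\[
|f_0|\le\Theta(0.15)+o(1)\le e^{0.15}-1+o(1)<0.17.
\]

Let $R^0:=\kappa V^0-f*V^0-1$. We have $\kappa=1+|f_{>0}|$, and \eqref{wiener_hopf} gives $\kappa V^0-f_{>0}*V^0=(V^0)'+\Theta$ on $(0,\infty)$. Therefore
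\[
R^0=(V^0)'-1+\Theta-f_0*V^0.
\]
For $x\le0.2$, the convolution $(G*V^0)(x)$ involves $V^0$ only on $[0,0.1]$, where $V^0=\Upsilon_0*(e^{\zeta\,\cdot}1_{[0,\infty)})$. By \eqref{def_f0}, it equals $\Theta-\eps P_0$. Consequently
\begin{equation}\label{R0}
R^0\ge(V^0)'-1+\eps P_0\quad\text{on }[0,0.2],\quad\text{with equality on }[0,0.14].
\end{equation}
We have $(V^0)'\ge\tilde V'\ge1$ on $[0,0.1]$. By \eqref{renewal_tail} and $|\Upsilon_0|=\zeta$, we also have $(V^0)'\gtrsim1$ on $[0.1,0.12]$ and $(V^0)'\approx1$ on $[0.12,1]$. So the first term of \eqref{candidate} is $\approx(V^0)'-1$ on $[0,1]$. With Proposition \ref{prop_tree} this gives \eqref{readout}, and with \eqref{R_kernel} it gives
\[
R\approx R^0+\eps\,(K*u_{1,s_1})(\cdot-0.13)\quad\text{on }[0,1].
\]

On $[0,0.12]$, \eqref{R0} now yields $R\approx u$. For $|x-0.13|\le1/400$, the function $R$ is $\approx\eps$ times the translated residual of $u_{1,s_1}$, because $K=K_0$ on $[0,0.1]$. At the other points of $[0,0.2]$ we have $P_0\ge0$, and hence $R\gtrsim0$. Finally, for $x\ge0.2$ we use $V(x)\ge1+x$ and $V(x-0.1)\le V(x)-0.1$ to obtain
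\[
R(x)\ge V(x)-(f_0*V)(x)-1\ge0.83\,V(x)+0.017-1>0.
\]

\subsection{Proof of Proposition \ref{prop_fitted}}
\emph{The fit.} We apply Lemma \ref{lem_fit}, with $n=N$ and $B=O(N^2)$, to $f_0$ and to the functions $N\ell_k^2f_k(250\ell_k\,\cdot)$, $1\le k\le D$. Condition (1) follows from Proposition \ref{prop_tree}(1), since convolution with $\delta_0-\nu_k$ at most doubles the supremum of each derivative. Condition (2) holds for $k\ge1$ because the bumps $\beta_p$ at distinct positions are separated and have monotone edges, and the correction is small compared with their flat tops. For $f_0$, take an interval to the left of $x$ if $x\le0.14$, using \eqref{g_comparison} and $g(y)\le Cg(x)$. Otherwise take an interval to the right, using the monotonicity of $\chi_2$.

Undo the scalings and round the weights. The result $\bar f$ is a nonnegative combination of Erlang densities with $D+1$ rates. It has a phase-type representation with $(D+1)(\eta+1)$ phases, and $\|\bar f-f\|_1\le N^{O(L)}2^{-N}$. Its first moment is at most $0.17\cdot0.16+O(D/N)<1/4$. Let $\bar q\in[4/5,1]$ be a rational number with $\bar q\approx q$. Replacing $(f,q)$ by $(\bar f,\bar q)$ changes $R$ negligibly on $[0,1]$. For $x\ge1$, the new residual is at least $\bar qV(x)-1>0$. Hence the conditions of Lemma \ref{lem_verify}(2) persist.

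\emph{The running time.} A function that satisfies condition (1) of Lemma \ref{lem_fit} is within $B4^{-p}$ of its Taylor polynomial of degree $p-1$ on an interval of length $1/(4Bp)$. The fixed functions in our construction are built explicitly from $S$ by products and primitives. By such piecewise expansions, they and their derivatives can be evaluated, and integrated against polynomials and exponentials, in time polynomial in the precision and in the order of the derivative; compare \cite{KMRZ}.

We proceed from $k=D$ down to $k=0$. We store each $f_k$, in its own unit of length, as a piecewise polynomial with uniform error at most $2^{-N}$. Suppose that $f_{>k}$ and the coefficients at level $k+1$ are available. The root $\zeta_k\in[\kappa_k,2\kappa_k]$ is found by bisection, because the function $\zeta-\int(1-e^{-\zeta x})f_{>k}(x)\diff x$ has slope in $[1/2,1]$. Integrating against each $f_j$, $j>k$, gives $|\nu_k|$ and $\int x\nu_k(x)\diff x$. From these we obtain $|\Upsilon_k|$ and $\int x\Upsilon_k(\diff x)=|\Upsilon_k|^2\int x\nu_k(x)\diff x$. For $k\ge1$, these numbers determine $m_k$ and, by \eqref{affine} and \eqref{local_forcing}, the coefficients of $T_k$ and $\Xi_k$. No value of $\varphi_k$ is needed, since $z_0$ and $z_1$ cancel.

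The derivatives of $f_k$ at the polynomially many points needed for its piecewise expansion and for Lemma \ref{lem_fit} are computed from
\[
(\nu_k*\phi)(x)=\sum_{j>k}\int f_j(y)\int_0^ye^{-\zeta_k(y-z)}\phi(x-z)\,\diff z\,\diff y.
\]
Here $\phi$ is a derivative of one of the explicit functions, so the stored approximations are never differentiated. Passing from one level to the next multiplies the errors in the coefficients, and the $L^1$ errors in the densities, by at most $N^{O(L)}$. The same bound applies in passing to the weights of Lemma \ref{lem_fit}, because $\sum_{r<n}|e_{j,r}|B^{r+1}(r!)^2\le4B$. All accumulated errors are therefore negligible. Finally,
\[
V^0(1)\approx|\Upsilon_0|\,\tilde V(1)-\zeta^{-1}\int x\,\Upsilon_0(\diff x)
\]
is computed from the same quantities.

\subsection{Proof of Theorems \ref{thm_hard} and \ref{thm_bands}}
Given an instance of \eqref{qss}, take $L$ of the order of its length and construct the model of Proposition \ref{prop_fitted}. By Lemma \ref{lem_verify}, its value function satisfies $v\approx V$. Put
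\[
v_*:=V^0(1)+\eps m_1+\eps\omega_12^{-L-2}(s_1^2+2^L),\qquad \Delta:=\eps\omega_12^{-L-2-d}.
\]
By \eqref{readout} and Lemma \ref{lem_recursion}, $v(1)\approx v_*$ if \eqref{qss} is true, and $v_*-\Delta\gtrsim v(1)$ if it is false. Since $\Delta=h^{1+o(1)}$, all negligible errors are $o(\Delta)$. Compute a rational $\bar v\approx v_*$, and output the model together with $x=1$, $v_-=\bar v-2\Delta/3$ and $v_+=\bar v-\Delta/3$. This is a polynomial-time reduction. Together with Theorem \ref{thm_upper}, it proves Theorem \ref{thm_hard}.

For Theorem \ref{thm_bands}, take $w_1=\dots=w_d=t=1$, any quantifiers, and $L=d$. For each $k\le D$, the function \eqref{candidate} contains $2^{k-1}$ translates of functions $\eps^ku_{k,s}$. Let $a$ be the starting point of the first gate in one of them, and put
\[
J^-:=[a-\ell_k,a),\qquad J^+:=[a,a+\ell_k/4].
\]
There are $2^D-1$ such pairs, and they occupy disjoint subintervals of $[0,1]$. On $J^+$ we have $V'\ge1+\eps^k$. On $J^-$ we have $V'=1$ and, by \eqref{gate_residual}, $R\gtrsim\eps^k$.

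Let $\pi$ be as in the theorem, so that $|v_\pi-V|\le2\cdot2^{-d^2}$ on $[0,1]$. The numbers $\kappa$, $\eps^{-k}$ and $\ell_k^{-1}$ are all $2^{O(d\log d)}$. If $\pi$ paid dividends throughout $J^+$, then $v_\pi$ would have slope one there, and $V-v_\pi$ would increase by at least $\eps^k\ell_k/4$. This is impossible. If $\pi$ waited throughout $J^-$, then conditioning on the first claim in the fitted model would give
\[
v_\pi'=(\bar q+|\bar f|)v_\pi-\bar f*v_\pi\ge1+\eps^k/2\quad\text{a.e.\ on }J^-.
\]
Then $v_\pi-V$ would increase by at least $\eps^k\ell_k/2$, which is also impossible. So $\pi$ passes from paying to waiting within each of the $2^D-1$ intervals $J^-\cup J^+$, and it has at least $2^D\ge2^d$ bands.

\end{document}
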